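\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,hyperref}
\DeclareMathOperator{\Orth}{Orth}
\DeclareMathOperator{\clip}{clip}
\newcommand{\alg}{\textsf{ARMuon}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\op}{\mathrm{op}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\title{ARMuon: Distributed Spectral Optimization with Communication\\ Linear in the Matrix Width and Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Muon and related optimizers exploit the matrix structure of neural network weights, and low-rank messages are a natural way to run them over slow links. Known guarantees for such messages carry a truncation error or lose a power of the dimension. We show that neither loss is necessary, and we determine how much communication is. Our method, Amortized-Rank Muon (\alg), finds a Frobenius-norm $\epsilon$-stationary point of a function of an $m\times n$ matrix while each node sends and receives only $\widetilde O((m+n)L_*\Delta/\epsilon^2)$ bits. Here $L_*$ is the spectral-norm smoothness constant and $\Delta$ is the initial gap. With $K$ nodes and $T\ge K^2$ stochastic gradients per node, it keeps the variance-reduced rate $\widetilde O((KT)^{-1/3})$. It assumes nothing about the rank of the gradients or the similarity of the nodes. Together with lower bounds for arbitrary randomized protocols, this determines the minimax running time for wide matrices at every bandwidth, up to logarithmic factors, in both the federated and the data-center setting. For nuclear-norm stationarity we prove that the factor $mn$ is unavoidable.
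\end{abstract}

\section{Introduction}
Large models are trained on many nodes, and the links between the nodes often limit the speed of training. Most parameters of these models sit in weight matrices. A dense update of an $m\times n$ matrix has $mn$ entries, whereas a rank-one update is described by $m+n$ numbers.

Muon \cite{muon} uses this matrix structure by orthogonalizing its momentum. Qin, Zhang, Liang and Liu \cite{dismuse} recently combined it with variance reduction. Their method, DisMUSE, reaches gradient norm $O((KT)^{-1/3})$ with $K$ nodes and $T$ iterations, and each node transmits order $mnT$ scalars. They also propose a low-rank variant. That variant still averages dense models, and its bound keeps the rate only if the discarded singular values have norm $O(1/T)$. We address the underlying question: \emph{can low-rank communication deliver the optimal rate on all problems satisfying the standard assumptions, and what is the least communication that any method needs?}

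There are three difficulties. \textbf{First}, the gradient may have any spectrum, so no single rank suits all steps. \textbf{Second}, variance reduction needs a short trajectory, and compression noise lengthens it. \textbf{Third}, a lower bound must cover interactive, data-dependent encodings, since low-rank approximation is one of them.

Let $m\le n$. Let $L$ be the mean-square Frobenius smoothness constant, $\sigma^2$ the gradient variance, and $b$ the number of bits a link carries during one gradient evaluation. Our contributions are as follows.
\begin{itemize}
\item \textbf{Low-Rank Communication without Truncation Error:} \alg{} chooses the rank of each step so that a step of rank $r$ lowers the objective by $\widetilde\Omega(r\epsilon^2/L_*)$. The ranks of all steps therefore sum to $\widetilde O(L_*\Delta/\epsilon^2)$. Each node communicates $\widetilde O((m+n)L_*\Delta/\epsilon^2)$ bits, and the sample complexity is optimal up to logarithms (Theorem~\ref{thm:alg}).
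\item \textbf{The Minimax Rate in the Federated Setting:} For wide matrices, the optimal running time over all protocols is
\[
\widetilde\Theta\left(\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma}{K\epsilon^3}+\frac{nL_*\Delta}{b\,\epsilon^2}\right),
\]
and \alg{} attains it (Theorem~\ref{thm:fed}). For nuclear-norm stationarity the communication term has $mn$ in place of $n$ (Theorem~\ref{thm:nuc}).
\item \textbf{The Minimax Rate in the Data-Center Setting:} When all nodes share one objective, the last term becomes
\[
\frac{\Delta}{\epsilon^2}\min\left\{\frac{nL_*}{b},\ L\sqrt{\frac{mn}{b}},\ \frac{L\sigma}{\epsilon}\right\}.
\]
The three entries correspond to low-rank messages, local steps, and training on one node. No protocol beats the best of the three by more than logarithmic factors (Theorem~\ref{thm:dc}).
\end{itemize}

\section{Related Work}
We discuss three lines of work and indicate what we take from each.

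\smallskip\noindent\textbf{1) Spectral Descent and Low-Rank Updates:}
Orthogonalized gradients are steepest descent directions for the spectral norm \cite{carlson,bernstein}, and spectral-norm smoothness is the usual assumption for explaining their benefit \cite{shen}. PowerSGD \cite{powersgd} and Dion \cite{dion} obtain fixed-rank updates by distributed power iteration, and Dion orthogonalizes them. These are the closest algorithms to ours. Muon-type methods with general compressors are studied in \cite{efmuon,gluon,bystrov}. Greedy methods for convex problems bound the rank of a solution through the progress of rank-one steps \cite{geco}. We use randomized subspace iteration \cite{hmt} as a subroutine. Our additions are the rule that selects the rank and the analysis that charges both bits and samples to the decrease of the objective.

\smallskip\noindent\textbf{2) Variance Reduction and Communication Efficiency:}
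Recursive estimators \cite{sarah,spider,storm} give the optimal $\epsilon^{-3}$ sample complexity \cite{arjevani}. STEM \cite{stem} attains it with linear speedup in $\widetilde O(\epsilon^{-2})$ dense rounds. MARINA \cite{marina} compresses the uplink and keeps a dense downlink. Local variance-reduced steps save rounds when the nodes are similar \cite{murata,patel}, and one of our three data-center upper bounds adapts those methods. Begunov and Tyurin \cite{begunov} study compression in both directions.

CORE \cite{core} uses shared random sketches whose size depends on the trace of the Hessian. Spectral smoothness bounds this trace by $O(nL_*)$, so that idea already suggests our bit count when gradients are exact. Section~\ref{sec:challenges} explains the obstacle to combining it with variance reduction.

\smallskip\noindent\textbf{3) Communication Lower Bounds:}
Huang et al.\ \cite{huang} prove nonconvex lower bounds in which an adversary chooses the compressor. Tyurin \cite{tyurin,tyurin2} treats limited bandwidth with identical nodes, for zero-respecting methods with random sparsifiers. These results do not constrain a method that designs its own encoding. Bounds for unrestricted encodings are known for convex problems \cite{tl,ak,kim}. Our hard instances use the chain, squashing map and regularizer of Carmon et al.\ \cite{carmon}, noise on the active link as in \cite{arjevani}, product gates as in \cite{tyurin}, and a chain split between machines as in \cite{as}. In addition, every link has a long key that must be entered in one common block of variables.

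\section{Problem Statement and Preliminaries}
\subsection{Distributed Matrix-Valued Optimization over Limited Links}
We minimize $f=\frac1K\sum_{k=1}^Kf^{(k)}$ over $\R^{m\times n}$, where $m\le n$ and $f^{(k)}(W)=\E_{\xi\sim\mathcal D_k}f^{(k)}(W;\xi)$. All nodes know a point $W_0$ with $f(W_0)-\inf f\le\Delta$. We write $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for singular values, and $\|\cdot\|_F$, $\|\cdot\|_{\op}$, $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. We use the four assumptions of \cite{dismuse}, each for all $k,W,W'$.

\begin{assumption}[Mean-square smoothness]\label{a:ms}
$\E\|\nabla f^{(k)}(W;\xi)-\nabla f^{(k)}(W';\xi)\|_F^2\le L^2\|W-W'\|_F^2$.
\end{assumption}
\begin{assumption}[Bounded variance]\label{a:var}
Samples are independent, stochastic gradients are unbiased, and $\E\|\nabla f^{(k)}(W;\xi)-\nabla f^{(k)}(W)\|_F^2\le\sigma^2$, where $\sigma>0$.
\end{assumption}
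\begin{assumption}[Bounded heterogeneity]\label{a:het}
$\frac1K\sum_k\|\nabla f^{(k)}(W)-\nabla f(W)\|_F^2\le\delta^2$.
\end{assumption}
\begin{assumption}[Spectral smoothness]\label{a:spec}
$\|\nabla f^{(k)}(W)-\nabla f^{(k)}(W')\|_*\le L_*\|W-W'\|_{\op}$.
\end{assumption}

Assumption~\ref{a:ms} implies Assumption~\ref{a:spec} with constant $mL$. We consider the range $L\le L_*\le mL$. The lower end occurs naturally. If the sample loss is $\phi_\xi(Wx_\xi)$ with $\phi_\xi$ $1$-smooth and $\|x_\xi\|\le1$, then both assumptions hold with $L=L_*=1$ at every width, although $\nabla f$ can have full rank.

\begin{definition}[Protocols and minimax time]
Time is divided into \emph{ticks}. In a tick, each node evaluates one stochastic gradient at a point of its choice, using a new sample or one of its earlier samples. It then sends $b$ bits to a server and receives $b$ bits from it. The server has no oracle. Queries and messages are arbitrary measurable functions of their author's observations and of shared randomness. Let $T^\star$ be the least number of ticks in which some protocol makes node $1$ output $\widehat W$ with $\|\nabla f(\widehat W)\|_F\le\epsilon$, with probability at least $2/3$, on every problem satisfying Assumptions~\ref{a:ms}--\ref{a:spec}.
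\end{definition}

Throughout, $c,C,C_0,\ldots$ are positive absolute constants, and
\[
H=\frac{L\Delta}{\epsilon^2},\qquad r_*=\frac{L_*}{L}\in[1,m],\qquad \Lambda=C_0\ln(2KnH),
\]
with $C_0$ sufficiently large. A tilde hides powers of $\Lambda$.

\subsection{Orthogonalization and Descent}
For a compact singular value decomposition $A=U\Sigma V^\top$, let $\Orth(A)=UV^\top$. Then $\langle A,\Orth(A)\rangle=\|A\|_*$, $\|\Orth(A)\|_{\op}\le1$ and $\|\Orth(A)\|_F^2=\operatorname{rank}A$. Assumptions~\ref{a:ms} and~\ref{a:spec} give
\begin{equation}\label{eq:descent}
f(W-S)\le f(W)-\langle\nabla f(W),S\rangle+\tfrac12\min\{L\|S\|_F^2,\ L_*\|S\|_{\op}^2\}.
\end{equation}
Minimizing over $S$ shows that
\begin{equation}\label{eq:gradbound}
f(W)\le f(W_0)\quad\Longrightarrow\quad\|\nabla f(W)\|_F^2\le2L\Delta\ \text{ and }\ \|\nabla f(W)\|_*^2\le2L_*\Delta.
\end{equation}

\subsection{Key Challenges in Low-Rank Algorithmic Design}\label{sec:challenges}
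The following observations motivate the design. The proofs do not rely on them.

\smallskip\noindent\textbf{Challenge 1) Choice of Rank:}
Spectral smoothness guarantees a decrease of $(\sigma_1+\cdots+\sigma_r)^2/(2L_*)$ from an orthogonalized step along the top $r$ singular pairs of the gradient. Suppose the gradient has Frobenius norm $\epsilon$. The guaranteed decrease per unit of allotted rank is $\epsilon^2/(2L_*r)$ if the gradient has rank one, and $\epsilon^2r/(2L_*m)$ if its spectrum is flat. Every fixed $r$ thus loses a factor of at least $\sqrt m$ on one of the two. However, since $\sum_{i\le m}1/i\le\ln(em)$, \emph{some} $r$ always satisfies $\sigma_r^2\ge\epsilon^2/(r\ln(em))$. At that rank the loss is logarithmic.

\smallskip\noindent\textbf{Challenge 2) Length of the Trajectory:}
An unbiased dense sketch with $n$ measurements inflates the Frobenius length of a step by about $\sqrt m$. Under Assumption~\ref{a:ms}, the noise of a recursive estimator grows with that length. Our steps instead have length $\widetilde O(1/\epsilon)$ per unit of decrease, as uncompressed gradient steps do.

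\smallskip\noindent\textbf{Challenge 3) Truncation and Aggregation:}
The leading singular vectors of the local estimators need not resemble those of their sum. We therefore never truncate a local estimator. We access the sum only through matrix products, which commute with aggregation.

\section{\alg: Variance-Reduced Spectral Descent with Amortized Rank}\label{sec:alg}
\textbf{1) Algorithm Description:}
All nodes hold the same iterate. Node $k$ also keeps a private matrix $M^{(k)}$, and $\sum_kM^{(k)}$ estimates the current gradient. For an accuracy parameter $\nu$, let $\clip$ denote the projection onto the Frobenius ball of radius $\nu/\Lambda$. The estimator is a clipped form of SPIDER \cite{spider}, with clipping as in \cite{catoni} and centering as in \cite{ny}. It has two operations. Both use fresh samples and no communication.

\emph{Restart at $W$.} Node $k$ draws $\lceil8\Lambda\rceil$ gradients at $W$. It lets $A^{(k)}$ be one that is within $4\sigma$ of more than half of them, or the first if there is none. With $N=\lceil100\Lambda\sigma^2/(K\nu^2)\rceil$, it sets
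\begin{equation}\label{eq:restart}
M^{(k)}\gets\frac{A^{(k)}}K+\sum_{i=1}^N\clip\left(\frac{\nabla f^{(k)}(W;\xi_i)-A^{(k)}}{KN}\right).
\end{equation}

\emph{Move from $W$ to $W'$.} If the Frobenius path length since the last restart, including this move, exceeds $\sigma/L$, the nodes restart at $W'$. Otherwise, with $N=1+\lfloor2\Lambda\sigma L\|W'-W\|_F/(K\nu^2)\rfloor$,
\begin{equation}\label{eq:move}
M^{(k)}\gets M^{(k)}+\sum_{i=1}^N\clip\left(\frac{\nabla f^{(k)}(W';\xi_i)-\nabla f^{(k)}(W;\xi_i)}{KN}\right).
\end{equation}

For communication, node $k$ rounds $M^{(k)}/h$ to the nearest integer matrix $Z^{(k)}$, where $h=\nu/(K\sqrt{mn})$. Let $Z=\sum_kZ^{(k)}$. An \emph{exchange} multiplies a common integer matrix $X$ by $Z$. Each node sends $Z^{(k)}X$ modulo $2^\omega$, the server returns the sum modulo $2^\omega$, and the nodes take representatives in $[-2^{\omega-1},2^{\omega-1})$. Products with $Z^\top$ are computed in the same way. The word length is $\omega=\lceil C\Lambda^2\rceil$. Algorithm~\ref{alg:main} doubles the rank until it finds a step whose progress is proportional to its rank.

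\begin{algorithm}[ht]
\caption{\alg}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $\mu=\epsilon/(5\sqrt{\ln(em)})$, $\nu=\mu/10$, $\bar r=\min\{m,\lceil L_*\Delta/\mu^2\rceil\}$, $Q=\lceil e^\Lambda\rceil$, $q=\lceil\log_2(2Qn^2)\rceil$
\STATE Restart the estimator at $W_0$
\FOR{$t=0,1,2,\ldots$}
\FOR{$r=1,2,4,\ldots$ with $r\le\bar r$}
\STATE Draw a shared $\Omega\in\R^{n\times r}$ with independent entries uniform on $\{1,\ldots,Q\}$
\STATE Compute $Y=(Z^\top Z)^q\Omega$ and $ZY$ in $2q+1$ exchanges
\STATE Form $\widehat G=h(ZY)Y^+$ locally, where $Y^+$ is the pseudoinverse
\STATE If $\|\widehat G\|_*\ge\mu\sqrt r$, accept $r_t=r$ and leave the inner loop
\ENDFOR
\STATE If no rank was accepted, \textbf{return} $W_t$
\STATE Set $\gamma_t=\max\{1/L,\ r_t/L_*\}$. If $\sum_{i\le t}\gamma_i>8\Delta/\mu^2$, \textbf{return} $W_t$ \quad(budget test)
\STATE Set $W_{t+1}=W_t-\dfrac{\mu\gamma_t}{2\sqrt{r_t}}\Orth(\widehat G)$ and move the estimator to $W_{t+1}$
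\ENDFOR
\end{algorithmic}
\end{algorithm}

Every node computes the same update from the same integers, so no model is ever transmitted.

\smallskip\noindent\textbf{2) Convergence Analysis:}
\begin{theorem}[Convergence and communication of \alg]\label{thm:alg}
Suppose Assumptions~\ref{a:ms}, \ref{a:var} and~\ref{a:spec} hold and $H\ge1$. With probability at least $0.99$, the output of Algorithm~\ref{alg:main} satisfies $\|\nabla f(\widehat W)\|_F\le\epsilon$. In every run there are $O(\Lambda^3H)$ exchanges, and each node uses
\[
O\left(\Lambda^3\Big(\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma}{K\epsilon^3}+\frac{\sigma^2}{K\epsilon^2}\Big)\right)\text{ gradients}
\quad\text{and}\quad
O\left(\Lambda^4\,\frac{(m+n)L_*\Delta}{\epsilon^2}\right)\text{ bits},
\]
counting both directions. Moreover, $\operatorname{rank}(\widehat W-W_0)\le200\ln(em)L_*\Delta/\epsilon^2$.
\end{theorem}

The proof is in Appendix~\ref{app:alg}. To compare with \cite{dismuse}, fix $L,\Delta,\sigma$ and let $T\ge K^2$. With $T$ gradients per node, \alg{} reaches gradient norm $\widetilde O((KT)^{-1/3})$ using
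\[
\widetilde O\big(r_*(m+n)(KT)^{2/3}\big)\ \text{bits per node},
\]
against order $mnT$ scalars for DisMUSE with a fixed period. There is no truncation term and no dependence on $\delta$.

Relative to $H$ dense rounds, the saving is a factor $mL/L_*$, up to logarithms. This is also the ratio between the standard nuclear-norm iteration bounds of gradient descent, $mL\Delta/\epsilon^2$, and of spectral descent, $L_*\Delta/\epsilon^2$. The quantity that measures the advantage of Muon thus also measures how far its messages can be compressed.

\begin{remark}[Several layers]
Placing the layers of a network on the diagonal of one block matrix replaces $m+n$ by the sum of the layer dimensions. Assumption~\ref{a:spec} then expresses smoothness with respect to the largest spectral norm of a layer.
\end{remark}

\section{Optimality of \alg{} in the Federated Setting}
As is usual for nonconvex lower bounds, we need the accuracy to be small and the dimension to be large:
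\begin{equation}\label{eq:regime}
1\le\frac\sigma\epsilon\le\frac HC,\qquad r_*n\ge CH\Lambda.
\end{equation}
The upper bounds do not use the second condition.

\begin{theorem}[Minimax time with heterogeneous nodes]\label{thm:fed}
Suppose \eqref{eq:regime} holds, $K\ge2$ and $\delta\ge C\epsilon$. For every integer $b\ge1$,
\[
c\,\mathcal T_{\rm fed}\le T^\star\le C\Lambda^4\,\mathcal T_{\rm fed},\qquad
\mathcal T_{\rm fed}=\frac{L\Delta}{\epsilon^2}\left(1+\frac{\sigma}{K\epsilon}+\frac{r_*n}{b}\right).
\]
The upper bound is attained by \alg.
\end{theorem}

In this regime, with $L,\Delta,\sigma$ fixed and $T\ge K^2$, a bandwidth of order $r_*(m+n)(K^2/T)^{1/3}$ is therefore necessary and sufficient for the rate $(KT)^{-1/3}$, up to logarithms.

The second stationarity criterion in \cite{dismuse} is the nuclear norm. Running \alg{} at accuracy $\epsilon/\sqrt m$ gives $\|\nabla f(\widehat W)\|_*\le\epsilon$ with $\widetilde O(mnL_*\Delta/\epsilon^2)$ bits per node. Here the factor $mn$ is necessary.

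\begin{theorem}[Nuclear-norm stationarity needs dense communication]\label{thm:nuc}
Let $K\ge2$, $\delta\ge C\epsilon/\sqrt m$ and $C\le L_*\Delta/\epsilon^2\le mn/(C\ln(2Kn))$. Suppose a $T$-tick protocol achieves $\|\nabla f(\widehat W)\|_*\le\epsilon$ with probability at least $2/3$ on every problem satisfying Assumptions~\ref{a:ms}--\ref{a:spec}. Then $bT\ge c\,mnL_*\Delta/\epsilon^2$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:fed}.

\section{The Minimax Rate in the Data-Center Setting}
\textbf{1) Algorithm Description:}
When $\delta=0$, two further strategies are available. One node can take variance-reduced steps alone, while all nodes correct its estimator through an occasional dense message. It can also ignore the other nodes altogether. We run whichever of these two strategies and \alg{} has the smallest bound.

\smallskip\noindent\textbf{2) Convergence Analysis:}
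\begin{theorem}[Minimax time with identical objectives]\label{thm:dc}
Suppose \eqref{eq:regime} holds and $\delta=0$. For all integers $K,b\ge1$,
\[
c\,\mathcal T_{\rm dc}\le T^\star\le C\Lambda^4\,\mathcal T_{\rm dc},\qquad
\mathcal T_{\rm dc}=\frac{L\Delta}{\epsilon^2}\left(1+\frac{\sigma}{K\epsilon}+\min\Big\{\frac{r_*n}{b},\ \sqrt{\frac{mn}{b}},\ \frac\sigma\epsilon\Big\}\right).
\]
\end{theorem}

The proof is in Appendix~\ref{app:dc}. Low-rank messages give a smaller term than local steps exactly when $b>r_*^2n/m$. One might hope to multiply the two savings by compressing the messages of a local method, as the low-rank variant of DisMUSE does. The theorem shows that under these assumptions no such combination improves on the better of the two in the worst case, beyond logarithms.

\section{Conclusion}
Under spectral smoothness, choosing the rank of each step according to its progress preserves the variance-reduced rate with communication linear in the matrix width. Our lower bounds identify the minimax time in both the federated and the data-center setting. We have not optimized the logarithmic factors or evaluated the method experimentally. Matching lower bounds outside \eqref{eq:regime} remain open. For $0<\delta<C\epsilon$, our results only place $T^\star$ between the two rates.

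\appendix
\begin{table}[ht]\centering
\caption{Notation used in the proofs.}
\begin{tabular}{cl}\toprule
Symbol & Meaning\\\midrule
$K$, $b$ & Number of nodes; bits per tick on each link in each direction\\
$H$, $r_*$, $\Lambda$ & $L\Delta/\epsilon^2$; $L_*/L$; logarithmic factor\\
$\mu$, $\nu$ & Acceptance threshold; estimator accuracy\\
$r_t$, $\gamma_t$ & Rank of step $t$; its share of the descent budget\\
$J$, $\beta$ & Number of links and noise level of a hard instance\\
$p$, $p_0$ & Dimensions of its long and short keys\\\bottomrule
\end{tabular}
\end{table}

\paragraph{Proof roadmap.}
Lemmas~\ref{lem:clip} and~\ref{lem:est} price the estimator by the length of the trajectory, and Lemma~\ref{lem:power} analyzes the search at one rank. A descent argument then gives Theorem~\ref{thm:alg}. Lemmas~\ref{lem:smooth}--\ref{lem:stat} establish the analytic properties of the hard instances. Lemmas~\ref{lem:key} and~\ref{lem:chain} show that every protocol solves them slowly. Rescaling these instances gives all the lower bounds.

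\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}
We use the following consequence of \cite[Theorem 3.4]{pinelis}. Let $(S_i)$ be a martingale in a Hilbert space with $S_0=0$. Suppose that, almost surely, its increments have norm at most $a$ and their conditional second moments sum to at most $v$. Then
\begin{equation}\label{eq:pinelis}
\Pr\big(\sup\nolimits_i\|S_i\|\ge x\big)\le2\exp\left(-\frac{x^2}{2v+2ax/3}\right).
\end{equation}

\begin{lemma}[Clipped sums]\label{lem:clip}
Let $(X_i)$ be adapted random matrices with $\sum_i\E_{i-1}\|X_i\|_F^2\le\nu^2/\Lambda$ almost surely. With probability at least $1-2e^{-\Lambda}$, every partial sum of $\clip(X_i)-\E_{i-1}X_i$ has Frobenius norm at most $4\nu$.
\end{lemma}
\begin{proof}
Since $\|X-\clip(X)\|_F\le\Lambda\|X\|_F^2/\nu$, the norms of the biases $\E_{i-1}[\clip(X_i)-X_i]$ sum to at most $\nu$. Apply \eqref{eq:pinelis} to the increments $\clip(X_i)-\E_{i-1}\clip(X_i)$ with $a=2\nu/\Lambda$, $v=\nu^2/\Lambda$ and $x=3\nu$.
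\end{proof}

\begin{lemma}[Estimation along an adaptive path]\label{lem:est}
Run the estimator along a path chosen adaptively from the past, with at most $R$ moves and Frobenius length at most $P$. With probability at least $1-(R+1)(K+2)e^{-\Lambda}$, the matrix $G=hZ$ satisfies $\|G-\nabla f(W)\|_F\le5\nu$ at every point $W$ of the path. Each node evaluates
\[
O\left(\Lambda(R+1)+\frac{\Lambda\sigma(\sigma+LP)}{K\nu^2}\right)
\]
gradients.
\end{lemma}
\begin{proof}
Condition on the history before a restart. Each gradient drawn for centering is within $2\sigma$ of its mean with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-\Lambda}$ per node. In that case a matrix with the property required of $A^{(k)}$ exists. Any such matrix is within $6\sigma$ of $\nabla f^{(k)}(W)$, because two majorities intersect.

Condition also on centers with this accuracy. List the arguments of $\clip$ at all nodes, in order of time, until the next restart. The conditional second moments of those in \eqref{eq:restart} sum to at most $37\sigma^2/(KN)\le\nu^2/(2\Lambda)$. Those of a move of length $l$ sum to at most
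\[
\frac{L^2l^2}{KN}\le\frac{\nu^2}{2\Lambda}\cdot\frac{Ll}{\sigma},
\]
and these moves have total length at most $\sigma/L$. So Lemma~\ref{lem:clip} applies. The centers and the conditional means telescope to the current gradient. Hence $\|\sum_kM^{(k)}-\nabla f(W)\|_F\le4\nu$ until the next restart. Rounding adds at most $Kh\sqrt{mn}=\nu$. A union bound over at most $R+1$ restarts proves the first claim.

There are also at most $1+LP/\sigma$ restarts. Summing the batch sizes proves the second claim.
\end{proof}

\begin{lemma}[Search at one rank]\label{lem:power}
Fix $G\in\R^{m\times n}$ and $r\le m$. Draw $\Omega$ as in Algorithm~\ref{alg:main} and let $Y=(G^\top G)^q\Omega$. With probability at least $1-r/Q$, we have $\|GYY^+\|_*\ge r\sigma_r(G)/2$.
\end{lemma}
\begin{proof}
Assume $\sigma_r=\sigma_r(G)>0$, and let the columns of $V$ be top $r$ right singular vectors of $G$. Fix all columns of $\Omega$ except $\Omega_j$. Choose a unit vector $w\in\R^r$ orthogonal to $V^\top\Omega_i$ for all $i\ne j$. The unit vector $Vw$ has a coordinate of magnitude at least $n^{-1/2}$. Given the other entries of $\Omega_j$, at most one value of the corresponding entry makes $|\langle Vw,\Omega_j\rangle|<1/(2\sqrt n)$.

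Thus, with probability at least $1-r/Q$, each column of $V^\top\Omega$ has distance at least $1/(2\sqrt n)$ from the span of the others. The row norms of $(V^\top\Omega)^{-1}$ are the reciprocals of these distances, so $\sigma_r(V^\top\Omega)\ge1/(2\sqrt{nr})$. Also $\|\Omega\|_{\op}\le Q\sqrt{nr}$.

For $x\ne0$ put $a_j=\|(G^\top G)^{j/2}\Omega x\|$. Then
\[
a_j\ge\sigma_r^j\|V^\top\Omega x\|\ge\frac{\sigma_r^ja_0}{2Qn^2}>0.
\]
By Cauchy--Schwarz, $a_j^2\le a_{j-1}a_{j+1}$, so the ratios $a_{j+1}/a_j$ are nondecreasing. Therefore
\[
\frac{\|GYx\|}{\|Yx\|}=\frac{a_{2q+1}}{a_{2q}}\ge\Big(\frac{a_{2q+1}}{a_0}\Big)^{1/(2q+1)}\ge\frac{\sigma_r}2.
\]
The range of $Y$ has dimension $r$, and $YY^+$ is the orthogonal projector onto it. Hence $GYY^+$ has $r$ singular values of size at least $\sigma_r/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
\emph{Resources.} The budget test ensures that the steps taken satisfy $\sum_t\gamma_t\le8\Delta/\mu^2$. Step $t$ has rank at most $r_t$ and length at most $\mu\gamma_t/2$. So in every run the number of steps, the total rank and the path length satisfy
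\begin{equation}\label{eq:budget}
R\le\frac{8L\Delta}{\mu^2},\qquad\sum_tr_t\le\frac{8L_*\Delta}{\mu^2},\qquad P\le\frac{4\Delta}\mu.
\end{equation}
This gives the rank bound. With Lemma~\ref{lem:est} and $\mu^{-2}=O(\Lambda\epsilon^{-2})$, it also gives the gradient count.

Each iteration tries $O(\Lambda)$ ranks. A trial at rank $r$ uses $O(\Lambda)$ exchanges and $O(\Lambda\omega r(m+n))$ bits per node. The ranks tried sum to less than $2r_t$ in an iteration that takes a step, and to less than $2\bar r$ in the final iteration. The bounds on exchanges and bits follow from \eqref{eq:budget}.

\emph{The good event.} Let $G_t$ be the matrix $hZ$ in iteration $t$. Each $\Omega$ is drawn independently of $G_t$, and rescaling $Y$ does not change $YY^+$. By Lemmas~\ref{lem:est} and~\ref{lem:power}, except with probability $(1+8L\Delta/\mu^2)(K+2+2m)e^{-\Lambda}\le0.01$, we have
\begin{equation}\label{eq:good}
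\|G_t-\nabla f(W_t)\|_F\le\mu/2\qquad\text{and}\qquad\|G_tYY^+\|_*\ge r\sigma_r(G_t)/2
\end{equation}
in all iterations and trials, where $Y$ denotes the exact product. Assume this event.

\emph{Descent.} We prove $f(W_t)\le f(W_0)$ by induction. Given this inequality, \eqref{eq:gradbound} and \eqref{eq:good} yield $\|Z\|_{\op}\le(\sqrt{2L\Delta}+\mu)/h\le e^\Lambda$. All products in iteration $t$ then have entries of magnitude at most $e^{(2q+1)\Lambda}Qn<2^{\omega-1}$. The exchanges are therefore exact, however large the individual $Z^{(k)}$ are, and $\widehat G=G_tYY^+$.

Suppose $r=r_t$ is accepted, and let $O=\Orth(\widehat G)$. Since $O=OYY^+$, we have $\langle G_t,O\rangle=\|\widehat G\|_*\ge\mu\sqrt r$. Since $\|O\|_F\le\sqrt r$, it follows that $\langle\nabla f(W_t),O\rangle\ge\mu\sqrt r/2$. Put $\eta=\mu\gamma_t/(2\sqrt r)$ and note that $\min\{Lr,L_*\}=r/\gamma_t$. By \eqref{eq:descent},
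\[
f(W_t-\eta O)\le f(W_t)-\frac{\eta\mu\sqrt r}2+\frac{\eta^2r}{2\gamma_t}=f(W_t)-\frac{\mu^2\gamma_t}8.
\]
This completes the induction. The total decrease cannot exceed $\Delta$, so the budget test never stops the algorithm.

\emph{Stationarity.} The algorithm thus stops at an iterate $\widehat W=W_t$ where every rank is rejected. By \eqref{eq:good}, $\sigma_r(G_t)<2\mu/\sqrt r$ for every power of two $r\le\bar r$. Hence $\sigma_i(G_t)^2\le8\mu^2/i$ for all $i\le\bar r$.

Let $A=\nabla f(\widehat W)$. The map $X\mapsto(\sum_{i\le\bar r}\sigma_i(X)^2)^{1/2}$ is a norm bounded by $\|X\|_F$, so
\[
\Big(\sum_{i\le\bar r}\sigma_i(A)^2\Big)^{1/2}\le\mu\sqrt{8\ln(em)}+\frac\mu2.
\]
If $\bar r<m$, then \eqref{eq:gradbound} gives
\[
\sum_{i>\bar r}\sigma_i(A)^2\le\sigma_{\bar r}(A)\|A\|_*\le\frac{\|A\|_*^2}{\bar r}\le2\mu^2.
\]
Therefore $\|A\|_F\le(\sqrt8+\frac12+\sqrt2)\mu\sqrt{\ln(em)}\le\epsilon$.
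\end{proof}

\section{The Hard Instances}\label{app:hard}
All norms in this section are Euclidean. The variable is $x=(y,z_1,\ldots,z_J)$, with $y\in\R^p$, $z_j\in\R^{p_0}$ and $p\ge p_0\ge\ln(2J)$. An instance is specified by \emph{long keys} $u_j\in\R^p$ and \emph{short keys} $v_j\in\R^{p_0}$. The keys are \emph{admissible} if $\frac12\le\|u_j\|\le2$ and $\|v_j\|=1$ for all $j$. Put
\[
\rho(z)=\frac{z}{\sqrt{1+\|z\|^2}},\qquad t_j=\langle u_j,\rho(y)\rangle,\qquad s_j=\langle v_j,\rho(z_j)\rangle.
\]
Let $\alpha=1/32$. Fix smooth nondecreasing functions $\psi$ and $\vartheta$ such that:
\begin{itemize}
\item $\psi=0$ on $(-\infty,\alpha]$, $\psi=1$ on $[4\alpha,\infty)$, and $\psi'>0$ on $(\alpha,4\alpha)$;
\item $\vartheta=0$ on $(-\infty,2\alpha]$ and $\vartheta=\pi/2$ on $[3\alpha,\infty)$.
\end{itemize}
Define the constant $A$ by $A\min_{[2\alpha,3\alpha]}\psi'=1+8\|\vartheta'\|_\infty$. The weights
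\[
a_j=\cos^2\vartheta(s_j)\prod_{i<j}\sin^2\vartheta(s_i)
\]
sum to at most one and select the first unfinished link. A sample $\xi=(\xi_1,\ldots,\xi_J)$ consists of independent $N(0,\beta I_p/p)$ vectors. Node $k$ has the sample loss
\begin{equation}\label{eq:hard}
\begin{aligned}
F^{(k)}(x;\xi)&=\tfrac12\|x\|^2-\sum_{j=1}^J\big(A\psi(s_j)+a_j\phi_j^{(k)}\big),\\
\phi_j^{(k)}&=w_k\langle u_j+\xi_j,\rho(y)\rangle+w_k'\,\psi(t_j)(1+s_j).
\end{aligned}
\end{equation}
The first term of $\phi_j^{(k)}$ points toward $u_j$. The second reveals $v_j$, but only when $y$ is correlated with $u_j$.

We use two choices of coefficients. In the \emph{identical} instance, $w_k=w_k'=1$. In the \emph{split} instance, $K\ge2$, $\beta=0$, and $(w_k,w_k')$ equals $(K/\lceil K/2\rceil,0)$ for odd $k$ and $(0,K/\lfloor K/2\rfloor)$ for even $k$. All coefficients lie in $[0,3]$. The mean loss of node $k$ is $F^{(k)}=F^{(k)}(\cdot\,;0)$. In both instances the global objective is
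\[
F=\tfrac12\|x\|^2-\Phi,\qquad\Phi=\sum_j\big(A\psi(s_j)+a_j\phi_j\big),\qquad\phi_j=t_j+\psi(t_j)(1+s_j).
\]

\begin{lemma}[Regularity]\label{lem:smooth}
There is an absolute constant $C_1\ge1$ such that, for admissible keys:
\begin{enumerate}
\item $F(0)-\inf F\le C_1J$;
\item $\nabla F^{(k)}$ is $C_1$-Lipschitz and $\|\nabla F^{(k)}-\nabla F\|\le C_1$;
\item $\nabla F^{(k)}(\cdot\,;\xi)$ has variance at most $C_1^2\beta$ and mean-square smoothness constant at most $C_1\sqrt{1+\beta}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $F(0)=0$ and $|\phi_j|\le4$, so $F\ge-AJ-4$. This proves the first claim.

Let dots denote derivatives along a line of unit speed. The first two derivatives of $\rho$ are bounded by absolute constants. So $s_j$, $\psi(s_j)$ and $\vartheta_j=\vartheta(s_j)$ have first derivatives $O(\|\dot z_j\|)$ and second derivatives $O(\|\dot z_j\|^2)$, where $\sum_j\|\dot z_j\|^2\le1$. In particular, $\sum_j\psi(s_j)$ has a bounded second derivative.

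To bound the derivatives of the weights, consider the unit vector $e=\bigotimes_{i=1}^J(\cos\vartheta_i,\sin\vartheta_i)$. Obtain $e_i$ from $e$ by rotating factor $i$ through a right angle, and $e_{il}$ by rotating factors $i$ and $l$. These vectors are orthonormal, and
\[
\dot e=\sum_i\dot\vartheta_ie_i,\qquad\ddot e=\sum_i\big(\ddot\vartheta_ie_i-\dot\vartheta_i^2e\big)+2\sum_{i<l}\dot\vartheta_i\dot\vartheta_le_{il}.
\]
Thus $\|\dot e\|$ and $\|\ddot e\|$ are $O(1)$. Now $a_j=\|\Pi_je\|^2$, where $\Pi_j$ projects onto the coordinates whose first cosine factor is in position $j$. These projections have orthogonal ranges, so
\[
\sum_j|\dot a_j|\le2\|\dot e\|=O(1),\qquad\sum_j|\ddot a_j|\le2\|\dot e\|^2+2\|\ddot e\|=O(1).
\]
Consequently, if functions $g_j$ and their first two derivatives are bounded by $B$, then the first two derivatives of $\sum_ja_jg_j$ are $O(B)$.

Taking $g_j=t_j$ and $g_j=\psi(t_j)(1+s_j)$ proves the second claim. Taking $g_j=\langle\xi_j,\rho(y)\rangle$ shows that the noise term has gradient and Hessian of norm $O(\max_j\|\xi_j\|)$. Since $p\ge\ln(2J)$, Gaussian concentration gives $\E\max_j\|\xi_j\|^2=O(\beta)$. This proves the third claim.
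\end{proof}

\begin{lemma}[One block]\label{lem:block}
If $\|v\|\ge\frac12$, $\lambda\ge1$ and $\|z-\lambda\nabla_z\langle v,\rho(z)\rangle\|\le0.01$, then $\langle v,\rho(z)\rangle>4\alpha$.
\end{lemma}
\begin{proof}
Let $E=z-\lambda\nabla_z\langle v,\rho(z)\rangle$ and $\zeta=\sqrt{1+\|z\|^2}$. The Jacobian of $\rho$ is symmetric, with inverse $\zeta(I+zz^\top)$. Hence
\[
\lambda v=\zeta(\kappa z-E),\qquad\kappa=\zeta^2-\langle z,E\rangle.
\]
If $\|z\|\le1/3$, the right side has norm at most $1.06(1.12/3+0.01)<1/2$, which is impossible. So $\|z\|>1/3$, and then $\kappa>1$. The cosine of the angle between $v$ and $z$ is at least $(\kappa\|z\|-0.01)/(\kappa\|z\|+0.01)>0.9$. Therefore $\langle v,\rho(z)\rangle\ge0.9/(2\sqrt{10})>1/8$.
\end{proof}

\begin{lemma}[Stationary points reveal every short key]\label{lem:stat}
For admissible keys, $\|\nabla F(x)\|\le0.01$ implies $s_j>3\alpha$ for all $j$.
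\end{lemma}
\begin{proof}
We have $\nabla_{z_j}F=z_j-\lambda_j\nabla_{z_j}s_j$, where $\lambda_j=\partial\Phi/\partial s_j$. The definition of the weights gives $\sum_i|\partial a_i/\partial s_j|\le2\|\vartheta'\|_\infty$. Since $|\phi_i|\le4$ and $\partial\phi_j/\partial s_j\ge0$,
\[
\lambda_j\ge A\psi'(s_j)-8\|\vartheta'\|_\infty.
\]
If $s_j\in[2\alpha,3\alpha]$, then $\lambda_j\ge1$, and Lemma~\ref{lem:block} gives the contradiction $s_j>4\alpha$. So no $s_j$ lies in this interval, and the weights are constant near $x$.

Suppose some $s_j<2\alpha$, and take the first such $j$. Near $x$ we have $a_j=1$, and all other weights vanish. Then
\[
\nabla_yF=y-\big(1+\psi'(t_j)(1+s_j)\big)\nabla_yt_j.
\]
The multiplier is at least one, so Lemma~\ref{lem:block} gives $t_j>4\alpha$ and $\psi(t_j)=1$. Hence $\lambda_j=A\psi'(s_j)+1\ge1$. Lemma~\ref{lem:block} again gives $s_j>4\alpha$, a contradiction.
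\end{proof}

Put $\theta=\alpha^2/16$.

\begin{lemma}[Guessing a long key]\label{lem:key}
Let $u\sim N(0,I_p/p)$. Suppose we observe $N\le\theta\beta$ copies of $u$, each with independent $N(0,\beta I_p/p)$ noise, where $N=0$ is allowed. Every function $\hat y$ of these observations with $\|\hat y\|\le1$ satisfies $\Pr(\langle u,\hat y\rangle\ge\alpha)\le2e^{-2\theta p}$.
\end{lemma}
\begin{proof}
Write $u=\bar u+u'$, where $\bar u$ is the conditional mean given the observations. If $N=0$, then $\bar u=0$. Otherwise $\bar u$ is centered Gaussian with covariance $\frac{N}{N+\beta}I_p/p\preceq\theta I_p/p$. Since $\alpha/2=2\sqrt\theta$, we get $\Pr(\|\bar u\|\ge\alpha/2)\le e^{-p/2}$.

The vector $u'$ is centered Gaussian, is independent of the observations, and has covariance at most $I_p/p$. So $\Pr(\langle u',\hat y\rangle\ge\alpha/2)\le e^{-\alpha^2p/8}=e^{-2\theta p}$.
\end{proof}

\begin{lemma}[Time to traverse the chain]\label{lem:chain}
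Let $\ell\ge1$ be an integer, and suppose that one of the following holds:
\begin{enumerate}
\item[(a)] the instance is identical and $\ell-1\le\theta\beta/K$;
\item[(b)] the instance is identical and $\ell-1\le\theta\min\{\beta,p/b\}$;
\item[(c)] the instance is split and $\ell-1\le\theta p/b$.
\end{enumerate}
Assume $p_0\ge C_2\ln(2KJ\ell)$. For every protocol with at most $J\ell$ ticks, there are admissible keys for which its output satisfies $\|\nabla F\|\le0.01$ with probability less than $1/10$.
\end{lemma}
\begin{proof}
Draw all keys independently, with $u_j\sim N(0,I_p/p)$ and $v_j$ uniform on $\{\pm p_0^{-1/2}\}^{p_0}$. They are admissible with probability at least $1-2Je^{-p/8}\ge0.99$.

\emph{Truncation.} Call a query of node $k$ \emph{$j$-safe} if $s_i<\alpha$ for all $i\ge j$, and either $w_k'=0$ or $t_j<\alpha$. In a neighborhood of a $j$-safe query, \eqref{eq:hard} equals
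\[
F_j^{(k)}(x;\xi)=\tfrac12\|x\|^2-\sum_{i<j}\big(A\psi(s_i)+a_i\phi_i^{(k)}\big)-w_k\langle u_j+\xi_j,\rho(y)\rangle\prod_{i<j}\sin^2\vartheta(s_i).
\]
This function is determined by $(u_i,v_i,\xi_i)_{i<j}$ and the vector $w_k(u_j+\xi_j)$.

Divide time into $J$ epochs of $\ell$ ticks. In the \emph{truncated run}, every query in epoch $j$ is answered with $\nabla F_j^{(k)}$. Couple it with the real run by using the same keys, samples and protocol randomness. If, for each $j$, all its queries in epoch $j$ are $j$-safe, then the two runs coincide by induction on the ticks. We now analyze the truncated run.

\emph{Short keys.} The run through epoch $j$ is independent of $v_j,\ldots,v_J$. By Hoeffding's inequality, a given query in epoch $j$ has $s_i\ge\alpha$ with probability at most $e^{-\alpha^2p_0/2}$, for each $i\ge j$. The same bound holds for $s_J$ at the output.

\emph{Long keys.} Fix $j$. Condition on the protocol randomness, on $(u_i,v_i)_{i<j}$, and on the components $(\xi_i)_{i<j}$ of all samples. This fixes the run before epoch $j$. It does not change the joint law of $u_j$ and the components $\xi_j$.

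During epoch $j$, an oracle call reveals at most the vector $u_j+\xi_j$ of the sample used. Given $u_j$, these vectors are independent and identically distributed. A procedure that adaptively reads at most $N$ of them can therefore be simulated from $N$ independent observations. Fix a query in epoch $j$ by a node with $w_k'\ne0$. At most $\ell-1$ ticks of the epoch precede it.

In case (a), the query is a function of the at most $K(\ell-1)\le\theta\beta$ vectors read by all nodes. Lemma~\ref{lem:key}, applied to $\rho(y)$, gives $\Pr(t_j\ge\alpha)\le2e^{-2\theta p}$.

In cases (b) and (c), the node has received at most $b(\ell-1)\le\theta p$ bits during the epoch. For each fixed string of that length, consider the query the node would make if it were fed that string. In case (b), this query is a function of at most $\ell-1\le\theta\beta$ observations. In case (c), it uses no observation, because $w_k=0$. The actual query is one of these at most $2^{\theta p}$ candidates. Lemma~\ref{lem:key} and a union bound give $\Pr(t_j\ge\alpha)\le2e^{-\theta p}$.

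\emph{Conclusion.} Except with probability
\[
(KJ^2\ell+1)e^{-\alpha^2p_0/2}+2KJ\ell e^{-\theta p}\le0.01,
\]
the two runs coincide and the output has $s_J<\alpha$. By Lemma~\ref{lem:stat}, the probability that the keys are admissible and the protocol succeeds is at most $0.01$. Averaging over admissible keys proves the lemma.
\end{proof}

The proof uses only the limit on the bits that a node receives. It therefore also covers unlimited uplinks and peer-to-peer networks in which each node receives $b$ bits per tick.

\section{Proofs of Theorems~\ref{thm:fed} and~\ref{thm:nuc}}\label{app:fed}
\paragraph{Embedding in the matrix space.}
Assume \eqref{eq:regime} and let $c_1=(100C_1)^{-2}$. For $1\le\chi\le\sigma/\epsilon$, set
\begin{equation}\label{eq:scale}
m_0=\min\{m,\lfloor r_*\chi\rfloor\},\qquad J=\Big\lfloor\frac{c_1H}{2\chi}\Big\rfloor,\qquad p=\Big\lfloor\frac{m_0n}2\Big\rfloor,\qquad p_0=\Big\lfloor\frac pJ\Big\rfloor.
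\end{equation}
Take $\beta=c_1\chi^2$ in the identical instance and $\beta=0$ in the split instance. Let $\mathcal P$ select $p+Jp_0$ distinct entries from the first $m_0$ rows of a matrix. With $g=100\epsilon$ and $\lambda=2C_1g\chi/L$, define
\begin{equation}\label{eq:embed}
f^{(k)}(W;\xi)=g\lambda\,F^{(k)}\big(\mathcal P(W-W_0)/\lambda;\ \xi\big).
\end{equation}
Then $\|\nabla f\|_F\le\epsilon$ if and only if $\|\nabla F\|\le0.01$ at the corresponding point. A protocol for $f$ is therefore a protocol for $F$. Lemma~\ref{lem:smooth} verifies the assumptions:
\begin{itemize}
\item The initial gap is at most $g\lambda C_1J\le\Delta$.
\item The variance is at most $g^2C_1^2\beta\le\epsilon^2\chi^2\le\sigma^2$.
\item The mean-square smoothness constant is at most $L\sqrt{1+\beta}/(2\chi)\le L$.
\item The heterogeneity is zero in the identical instance and at most $100C_1\epsilon$ in the split instance.
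\item Each $f^{(k)}$ is $L/(2\chi)$-smooth in Frobenius norm. Its gradient differences have rank at most $m_0$, and $\|\mathcal PX\|\le\sqrt{m_0}\|X\|_{\op}$. So its spectral smoothness constant is at most $m_0L/(2\chi)\le L_*$.
\end{itemize}
By \eqref{eq:regime}, $J\ge1$, and hence $J=\Theta(H/\chi)$. Since $m_0\ge r_*/2$ and $J\le H$, condition \eqref{eq:regime} also makes $p_0$ a sufficiently large multiple of $\Lambda$.

In each case of Lemma~\ref{lem:chain} we take the largest allowed $\ell$. It is at least $1$ and at least the stated upper bound on $\ell-1$. It is also at most $1+\max\{H^2,n^2\}$, so the hypothesis on $p_0$ holds. We conclude that $T^\star>J\ell$ whenever the instance belongs to the class. Case (a), with $\chi=1$ and with $\chi=\sigma/\epsilon$, gives
\begin{equation}\label{eq:stat}
T^\star\ge cH\Big(1+\frac{\sigma}{K\epsilon}\Big)\qquad\text{for every }\delta\ge0.
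\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:fed}]
Use the split instance with $\chi=1$. Case (c) gives $T^\star\ge cHp/b\ge c'Hr_*n/b$. Together with \eqref{eq:stat}, this is the lower bound.

An exchange of $B$ bits in each direction takes at most $2\lceil B/b\rceil$ ticks. Since $\sigma/\epsilon\le H$, Theorem~\ref{thm:alg} shows that \alg{} finishes in $O(\Lambda^4\mathcal T_{\rm fed})$ ticks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nuc}]
We use Milman's form of Dvoretzky's theorem \cite{ms}. Let $|\cdot|$ be a norm on $\R^D$ with $|x|\le\|x\|_2$. Suppose $\E|\Gamma|\ge\sqrt D/4$ for a standard Gaussian vector $\Gamma$. Then $|x|\ge\|x\|_2/8$ on some subspace of dimension at least $\lfloor c_0D\rfloor$.

Apply this to $|X|=\|X\|_*/\sqrt m$ on $\R^{m\times n}$. The inequality $\|\Gamma\|_F^2\le\|\Gamma\|_*\|\Gamma\|_{\op}$ and Cauchy--Schwarz give
\[
\E\|\Gamma\|_*\ge\frac{(\E\|\Gamma\|_F)^2}{\E\|\Gamma\|_{\op}}\ge\frac{mn/2}{2\sqrt n},
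\]
which verifies the hypothesis. We obtain a subspace $\mathcal E$ of dimension $\lfloor c_0mn\rfloor$ on which $\|X\|_*\ge\sqrt m\|X\|_F/8$.

Use the split instance in \eqref{eq:embed}, now with
\[
g=\frac{800\epsilon}{\sqrt m},\quad\lambda=\frac{C_1gm}{L_*},\quad J=\Big\lfloor\frac{L_*\Delta}{(800C_1\epsilon)^2}\Big\rfloor,\quad p=\Big\lfloor\frac{\dim\mathcal E}2\Big\rfloor,\quad p_0=\Big\lfloor\frac pJ\Big\rfloor,
\]
and let $\mathcal P$ take coordinates along $p+Jp_0$ orthonormal matrices in $\mathcal E$. The gap is at most $\Delta$, the noise is zero, and the heterogeneity is at most $C_1g\le\delta$. Each $f^{(k)}$ has Frobenius smoothness constant at most $L_*/m\le L$, and hence spectral smoothness constant at most $L_*$.

The gradient of $f$ lies in $\mathcal E$, so $\|\nabla f\|_*\le\epsilon$ implies $\|\nabla F\|\le0.01$. Take $\ell=1+\lfloor\theta p/b\rfloor$. The hypotheses of the theorem give $J\ge1$ and $p_0\ge C_2\ln(2KJ\ell)$. Case (c) of Lemma~\ref{lem:chain} yields $T>J\ell\ge c\,mnL_*\Delta/(b\epsilon^2)$.
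\end{proof}

\section{Proof of Theorem~\ref{thm:dc}}\label{app:dc}
Let $\chi=\min\{r_*n/b,\ \sqrt{mn/b},\ \sigma/\epsilon\}$.

\paragraph{Lower bound.}
If $\chi<1$, then \eqref{eq:stat} suffices. Otherwise use the identical instance with this $\chi$ in \eqref{eq:scale}. The definition of $\chi$ gives $mn/b\ge\chi^2$ and $r_*\chi n/b\ge\chi^2$. Hence $p/b\ge c\chi^2$. Also $\beta=c_1\chi^2$. Case (b) of Lemma~\ref{lem:chain} gives $T^\star\ge c(H/\chi)\chi^2=cH\chi$. Combining this with \eqref{eq:stat} proves the lower bound.

\paragraph{Upper bound.}
If $\chi=r_*n/b$, use \alg. If $\chi=\sigma/\epsilon$, node $1$ runs \alg{} alone and simulates the server. This takes $O(\Lambda^3H\sigma/\epsilon)$ ticks by Theorem~\ref{thm:alg}.

It remains to treat $\chi=\sqrt{mn/b}$, where we follow the local-step idea of \cite{murata,patel}. Put $\tau=\lceil\chi\rceil\le2H$, $\nu=\epsilon/40$ and $\eta=\epsilon/(4L)$. Node $1$ holds the iterate and takes at most $\lfloor20H\rfloor+1$ steps, in blocks of $\tau$.

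At the start of a block, node $1$ sends its iterate to all nodes. They move the estimator of Section~\ref{sec:alg} to that point, or restart there in the first block. They send the matrices $Z^{(k)}$ modulo a power of two with $O(\Lambda)$ bits per entry. The server forwards the sum, and node $1$ sets $G=hZ$. Within the block, node $1$ repeats the following.
\begin{enumerate}
\item If $\|G\|_F<3\epsilon/4$, it outputs $W$.
\item Otherwise it rounds $\eta G/\|G\|_F$ to a matrix $S$ on the grid of mesh $\eta/(10\sqrt{mn})$, and sets $W'=W-S$.
\item It draws $N=\lceil2\Lambda\tau L^2\eta^2/\nu^2\rceil$ fresh samples, adds
\[
\sum_{i=1}^N\clip\Big(\frac{\nabla f^{(1)}(W';\xi_i)-\nabla f^{(1)}(W;\xi_i)}N\Big)
\]
to $G$, and replaces $W$ by $W'$.
\end{enumerate}

Every step has length at most $1.1\eta$. Since $\delta=0$, the differences in item 3 are unbiased for differences of $\nabla f$. Within a block, the conditional second moments of the arguments of $\clip$ sum to at most $\tau L^2(1.1\eta)^2/N\le\nu^2/\Lambda$. By Lemmas~\ref{lem:clip} and~\ref{lem:est} and a union bound, with probability at least $0.99$ the error is at most $5\nu$ at the start of every block and grows by at most $4\nu$ within it. Thus $\|G-\nabla f(W)\|_F\le\epsilon/4$ throughout. The path has length $O(\Delta/\epsilon)$, so on this event the entries of $Z$ are $e^{O(\Lambda)}$ and the modular sums are decoded exactly.

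On the same event, an output in item 1 is $\epsilon$-stationary. Every step satisfies
\[
\langle\nabla f(W),S\rangle\ge0.9\eta\|G\|_F-1.1\eta\cdot\frac\epsilon4\ge0.4\eta\epsilon.
\]
By \eqref{eq:descent}, it lowers $f$ by at least $0.4\eta\epsilon-0.605L\eta^2\ge\epsilon^2/(20L)$. So node $1$ outputs after at most $20H$ steps.

Finally, we count ticks. There are $O(H/\tau)$ blocks. The matrix $W-W_0$ lies on the grid and is sent exactly with $O(\Lambda)$ bits per entry. Communication therefore takes $O(1+\Lambda mn/b)=O(\Lambda\tau^2)$ ticks per block, and the local samples take another $O(\Lambda\tau^2)$. By Lemma~\ref{lem:est}, the shared estimator takes $O(\Lambda H(1+\sigma/(K\epsilon)))$ ticks in total. The running time is
\[
O\Big(\Lambda H\Big(1+\frac{\sigma}{K\epsilon}+\tau\Big)\Big)=O(\Lambda\,\mathcal T_{\rm dc}),
\]
which completes the proof.\qed

\end{document}
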